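# THE COST OF LINE SEARCH MEMORY UNDER A FORGETTING FACTOR IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonmonotone Armijo rule with memory $M$ and forgetting factor $\eta<1$ for continuously differentiable objectives under the componentwise order. Assume a compact level set, gradient-related directions, a fixed initial step and $M<\infty$. We show that at most $Q+O(\log Q)$ iterates of the entire run fail to be $\epsilon$-critical, where $Q$ is the standard bound for the *monotone* rule. If one objective is nonnegative, there is a bound independent of $M$, and $M$ may be infinite. For steepest descent with Lipschitz gradients, a sufficiently large initial step and a sufficiently small tolerance, the worst case has the exact order $Q+M/(1-\eta)$. Without forgetting, its order is at least $2^{M/2}Q$.

**Mathematics Subject Classification.** 90C29, 65K05, 90C60.

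**Keywords.** Multiobjective optimization, Pareto criticality, nonmonotone line search, forgetting factor, worst-case complexity.

## 1. Introduction

Many problems of design and decision making involve several conflicting criteria. Since no point usually minimizes all of them, one looks for points at which they cannot all be improved at once. Fliege and Svaiter [11] introduced a steepest descent method for this purpose, and Drummond and Svaiter [10] extended it to ordering cones. For Lipschitz gradients, Fliege *et al.* [12] showed that it reaches an $\epsilon$-critical point in $O(\epsilon^{-2})$ iterations.

Forcing a decrease at every iteration can lead to short steps. Grippo *et al.* [14] therefore compared the trial value with the largest of the last $M+1$ values, while Zhang and Hager [19] used an average. Mita *et al.* [15] studied both rules for several objectives. For one objective and finite memory, Olikier and Waldspurger [16] proved stationarity of accumulation points without compactness. Convergence of the iterates under the Kurdyka–Łojasiewicz property was recently studied in [18, 20], under further hypotheses such as a locally Lipschitz gradient.

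In the available worst-case estimates, memory multiplies the cost. The max-type bounds of Cartis *et al.* [8] and Aragón-Artacho *et al.* [4] guarantee one decrease per window of iterations. Grapiglia and Sachs [13] and, for several objectives with Hölder gradients, Pinheiro and Grapiglia [17] treat general relaxation terms, whose accumulated size enters the leading constant. These results concern the best iterate. Dai [9] controlled all iterates in the Lipschitz case by an argument whose constants are exponential in $M$; see also [6].

Following [1], Aminifard *et al.* [2] discounted the stored values by a forgetting factor $\eta\in(0,1]$. Their main result, Theorem 3.1 of [2], states that accumulation points are Pareto critical if the level set is compact, the directions are gradient-related, and $M<\infty$. It gives no rate and does not distinguish $\eta<1$ from $\eta=1$.

Here we show that every $\eta<1$ makes the cost of memory additive. Let $N(\epsilon)$ count all iterates that are not $\epsilon$-critical, and let $Q$ be the monotone bound defined in (3.3).

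- Under the hypotheses of [2] and $\eta<1$, we have $N(\epsilon)\le Q+O(\log Q)$ as $\epsilon\to0$. The leading term depends on neither $M$ nor $\eta$. Moreover, the steps at which the test differs from the monotone one have finite total length.
- If in addition one objective is nonnegative, then $N(\epsilon)\le Q+1+\tau\log\tau$ with $\tau=1/(1-\eta)$, even for $M=\infty$.
- For steepest descent with $L$-Lipschitz gradients, initial step $a\ge71/L$ and small $\epsilon$, we determine the worst case for $\eta<1$ up to factors independent of $M$, $\eta$ and $\epsilon$. For $\eta=1$ it is exponential in $M$.

Section 2 collects preliminaries, and Section 3 contains the main theorem. Section 4 treats variable initial steps and a safeguarded acceleration. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2. Preliminaries

Let $F=(F_1,\dots,F_m):\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $\mathrm{JF}$. We write $\preceq$ for the componentwise order. Although [2] uses the notation of a general cone, its reference values and its proof are componentwise, and this is the setting treated here. Given $x_0$, put $\Omega_0=\{x:F(x)\preceq F(x_0)\}$.

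**Definition 2.1.** A point $x$ is Pareto critical if no $d$ satisfies $\nabla F_i(x)^Td<0$ for all $i$.

Let $d(x)$ and $\theta(x)$ be the solution and the value of

$$\min_{d\in\mathbb R^n}\ \max_i\nabla F_i(x)^Td+\tfrac12\|d\|^2,\tag{2.1}$$

and set $\chi(x)=\|d(x)\|$. We call $x$ *$\epsilon$-critical* if $\chi(x)<\epsilon$.

**Lemma 2.1** ([11]). *The function $\chi$ is continuous and vanishes exactly at the Pareto critical points.*

Minimizing (2.1) along the ray through $d(x)$ gives $\max_i\nabla F_i(x)^Td(x)=-\chi(x)^2$. Hence $|\theta|=\chi^2/2$. We also use the following standard fact.

**Lemma 2.2.** *Let $\bar x$ be an accumulation point of $\{x_k\}$ and $B$ a ball centered at $\bar x$. If $\sum_{k:\,x_k\in B}\|x_{k+1}-x_k\|<\infty$, then $\{x_k\}$ has finite length and converges to $\bar x$.*

*Proof.* Choose $k$ so that both $\|x_k-\bar x\|$ and the tail of the series from $k$ on are less than half the radius. By induction, all later iterates lie in $B$. So the whole sequence has finite length. □

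## 3. Analysis of the line search with a forgetting factor

Put $\phi_j(s)=\eta^{j\,\mathrm{sgn}(s)}s$. To a real sequence $\{f_k\}$ we associate the reference values

$$R_k=\max_{0\le j\le\min\{k,M\}}\phi_j(f_{k-j}).\tag{3.1}$$

Let $\mathfrak F^k\in\mathbb R^m$ collect the reference values of the $m$ sequences $\{F_i(x_k)\}$. The test of [2] for a step $\alpha$ along $d_k$ is

$$F(x_k+\alpha d_k)\preceq\mathfrak F^k+\gamma\alpha\,\mathrm{JF}(x_k)d_k.\tag{3.2}$$

The parameters are:

- the Armijo constant $\gamma\in(0,1)$;
- the initial step $a>0$ and the backtracking factor $\sigma\in(0,1)$;
- the memory $M\in\{0,1,\dots,\infty\}$;
- the forgetting factor $\eta\in(0,1]$, with $\tau=1/(1-\eta)$ when $\eta<1$.

Call an index $k$ *fresh* if $R_{k+1}=f_{k+1}$, and *stale* otherwise.

**Lemma 3.1.** *Suppose that $f_{k+1}\le R_k-p_k$ with $p_k\ge0$ for all $k$. Then $f_k\le R_k$, the sequence $\{R_k\}$ is nonincreasing, and*

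$$R_k-R_{k+1}\ge\begin{cases}p_k,&k\text{ fresh},\\(1-\eta)|R_k|,&k\text{ stale}.\end{cases}$$

*For stale $k$ we have $R_{k+1}\le\phi_1(R_k)$. If $\eta<1$ and $0<r_1\le r_2$, then each of the intervals $[r_1,r_2]$ and $[-r_2,-r_1]$ contains $R_k$ for at most $1+\tau\log(r_2/r_1)$ stale indices.*

*Proof.* The term $j=0$ in (3.1) gives $f_k\le R_k$. The map $\phi_1$ is increasing, $\phi_{j+1}=\phi_1\circ\phi_j$, and $s-\phi_1(s)\ge(1-\eta)|s|$. Hence $R_{k+1}\le\max\{f_{k+1},\phi_1(R_k)\}$, which proves the inequalities.

Between two stale indices in one of the intervals, $|R_k|$ changes monotonically by a factor of at least $1/\eta$. Since $\log(1/\eta)\ge1/\tau$, the count follows. □

Write $\chi_k=\chi(x_k)$, and define

$$T(\epsilon)=\inf\{k:\chi_k<\epsilon\},\qquad N(\epsilon)=\#\{k\ge0:\chi_k\ge\epsilon\}.$$

The second quantity refers to the run continued indefinitely, and $T(\epsilon)\le N(\epsilon)$. Any objective may be labelled $F_1$ below.

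**Theorem 3.1.** *Let $x_{k+1}=x_k+\alpha_kd_k$, and assume the following.*

*(i) $F_1(x_0)-\inf_{\Omega_0}F_1\le\Delta$ for some $\Delta\in(0,\infty)$. On a convex set containing all the points $x_k$ and $x_k+ad_k$,*

$$\|\nabla F_i(x)-\nabla F_i(y)\|\le\omega(\|x-y\|),\qquad i=1,\dots,m.$$

*Here $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega(t)\le Lt^\nu$ for some $L>0$ and $\nu\in[0,1]$.*

*(ii) $\max_i\nabla F_i(x_k)^Td_k\le-c_1\chi_k^2$ and $\|d_k\|\le c_2\chi_k$, with $c_1,c_2>0$.*

*(iii) $\alpha_k$ is the first of $a,\sigma a,\sigma^2a,\dots$ that satisfies (3.2).*

*Put $\omega^-(s)=\inf\{t>0:\omega(t)>s\}\in(0,\infty]$ and, for $\epsilon>0$,*

$$\delta=\gamma c_1\min\Big\{a\epsilon^2,\ \frac{\sigma\epsilon}{c_2}\,\omega^-\Big(\frac{(1-\gamma)c_1\epsilon}{c_2}\Big)\Big\},\qquad Q=\frac\Delta\delta.\tag{3.3}$$

*Let $\rho=(1+\nu)/2$, $b=ac_2^2/(\gamma c_1)$, $A=1+Lb^\rho\Delta^{\rho-1}$ and, for finite $M$, $\mu=\rho^M$. If $Q<1$, then $N(\epsilon)=0$. If $Q\ge1$, the following statements hold.*

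*(a) If $\eta<1$ and $M<\infty$, then*

$$N(\epsilon)\le Q+\tau\Big[5(M+1)+\frac{2M}\mu\log A+2\Big(\frac1\mu-1\Big)\log Q\Big],\tag{3.4}$$

$$T(\epsilon)\le Q+M+3+2\tau\big(1+\log(M+1)\big).\tag{3.5}$$

*(b) If $\eta<1$, and either $F_1\ge0$ on $\Omega_0$ or $F_1(x_0)\le-\delta$, then for every $M\le\infty$,*

$$N(\epsilon)\le Q+1+\tau\log\tau.$$

*(c) If $\eta<1$, $M<\infty$ and all objectives are bounded below on $\Omega_0$, then*

$$\sum_k\alpha_k\chi_k^2<\infty\qquad\text{and}\qquad\sum_{k:\ \mathfrak F^k\ne F(x_k)}\|x_{k+1}-x_k\|<\infty.$$

*(d) If $M<\infty$, then for every $\eta\in(0,1]$,*

$$T(\epsilon)\le(M+1)Q,\qquad N(\epsilon)\le(M+1)(A^MQ)^{1/\mu}.$$

Part (d) rests on the window argument of [14] (compare [8, 9]) and is included for comparison. The new statements are (a)–(c).

*Proof.* Let $f_k=F_1(x_k)$, $s_k=x_{k+1}-x_k$ and $p_k=\gamma c_1\alpha_k\chi_k^2$. By (3.2) and (ii), Lemma 3.1 applies to every objective with these $p_k$. Hence $x_k\in\Omega_0$, and all the numbers $f_k$ and $R_k$ lie in $[f_0-\Delta,f_0]$. Call $k$ *bad* if $\chi_k\ge\epsilon$. We proceed in five phases.

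**Phase 1.** *The backtracking terminates, and $p_k\ge\delta$ for every bad $k$.*

If $\chi_k=0$, then $d_k=0$ and the first trial is accepted. Otherwise, for $0<\alpha\le a$, (i) gives

$$F_i(x_k+\alpha d_k)\le F_i(x_k)+\alpha\nabla F_i(x_k)^Td_k+\alpha\|d_k\|\,\omega(\alpha\|d_k\|).\tag{3.6}$$

Since $F(x_k)\preceq\mathfrak F^k$, a rejected step $\alpha$ satisfies $\|d_k\|\,\omega(\alpha\|d_k\|)>(1-\gamma)c_1\chi_k^2$. Therefore

$$\omega(\alpha\|d_k\|)>(1-\gamma)c_1\chi_k/c_2,$$

which excludes all small $\alpha$.

Let $k$ be bad. If $\alpha_k=a$, then $p_k\ge\gamma c_1a\epsilon^2$. Otherwise $\alpha_k/\sigma$ was rejected, so

$$\|s_k\|\ge\sigma\,\omega^-\big((1-\gamma)c_1\epsilon/c_2\big),$$

and we use $p_k\ge\gamma c_1\chi_k\|s_k\|/c_2$. In both cases $p_k\ge\delta$. As $p_k\le R_k-f_{k+1}\le\Delta$, there is no bad index if $Q<1$.

For later use, note that (ii) and (3.6) also give, for all $k$,

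$$\|s_k\|^2\le bp_k,\qquad f_{k+1}-f_k\le L\|s_k\|^{1+\nu}\le L(bp_k)^\rho.\tag{3.7}$$

**Phase 2.** *If $\eta<1$ and $0<r\le\tau\delta$, then*

$$\#\{k\text{ bad}:|R_k|\ge r\}\le Q+2+2\tau\log(\tau\delta/r).\tag{3.8}$$

By Lemma 3.1, the reference drops by at least $\delta$ at every fresh bad index, and at every stale index with $|R_k|\ge\tau\delta$. There are at most $Q$ such indices in total.

The remaining indices in (3.8) are stale and satisfy $r\le|R_k|<\tau\delta$. For each sign of $R_k$, their number is at most $1+\tau\log(\tau\delta/r)$. This proves (3.8).

Under the hypothesis of (b), either all bad indices satisfy $R_k\ge f_{k+1}+p_k\ge\delta$, or all satisfy $R_k\le f_0\le-\delta$. Only one sign occurs, so the same count with $r=\delta$ proves (b).

**Phase 3.** *Let $M<\infty$ and $E_k=R_k-R_{k+M+1}$. Then*

$$p_k\le R_k-f_{k+1}\le\Delta A^M(E_k/\Delta)^\mu.\tag{3.9}$$

*If $k,\dots,k+M$ are all bad, then $E_k\ge\delta$.*

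Since $\phi_j(s)\le s$, there is $l\in[k+1,k+M+1]$ with $f_l\ge R_{k+M+1}$. Thus $E_k\ge R_{l-1}-f_l\ge p_{l-1}$, which gives the second assertion.

For $k+1\le j\le l$, put $u_j=(R_k-f_j)/\Delta$. Then $p_{j-1}\le\Delta u_j$ and $0\le u_j\le1$. By (3.7),

$$u_{j-1}=u_j+\frac{f_j-f_{j-1}}\Delta\le u_j+Lb^\rho\Delta^{\rho-1}u_j^\rho\le Au_j^\rho,\qquad k+2\le j\le l.$$

At most $M$ applications of this inequality yield $u_{k+1}\le A^Mu_l^\mu$. Since $u_l\le E_k/\Delta$, we obtain (3.9).

**Phase 4.** *Parts (d) and (a) hold.*

By (3.9), every bad index satisfies

$$E_k\ge e:=\Delta(A^MQ)^{-1/\mu},$$

and $e\le\delta$. Telescoping gives $\sum_kE_k\le(M+1)\Delta$, and hence the bound on $N(\epsilon)$ in (d).

If the indices $0,\dots,j(M+1)$ are all bad, then Phase 3 gives

$$f_0-\Delta+\delta\le R_{j(M+1)}\le f_0-j\delta.$$

Thus $j\le Q-1$, which proves the bound on $T(\epsilon)$ in (d).

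Now let $\eta<1$. The indices with $|R_k|<r$ form an interval $I$ of integers, possibly empty or infinite. Telescoping within $I$ gives

$$\sum_{k:\ k,\ k+M+1\in I}E_k\le2r(M+1),\tag{3.10}$$

and this sum omits at most $M+1$ elements of $I$.

Take $r=\tau e$. Then $I$ contains at most $(M+1)(1+2\tau)$ bad indices. Adding (3.8), and using $\delta/e=A^{M/\mu}Q^{1/\mu-1}$ and $\tau\ge1$, we obtain (3.4).

For (3.5), take $r=\tau\delta/(M+1)$ and replace $I$ by $I\cap[0,T(\epsilon)-1]$. By Phase 3, every term of (3.10) is now at least $\delta$. So this interval has at most $M+1+2\tau$ elements. Adding (3.8) gives (3.5).

**Phase 5.** *Part (c) holds.*

Fix an objective. The preceding estimates apply to it, with its own $\Delta$ and $A$. Let $R^*=\lim R_k$.

If $R^*\ne0$, Lemma 3.1 shows that there are finitely many stale indices. If $R^*=0$, then the $j$th stale index $k$ satisfies $0\le R_k\le\eta^{j-1}R_0$, and both $E_k$ and $E_{k+1}$ are at most $R_k$. By (3.9) and (3.7),

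$$p_k+p_{k+1}=O(\eta^{j\mu}),\qquad\|s_k\|+\|s_{k+1}\|=O(\eta^{j\mu/2}).$$

In both cases,

$$\sum_{k\text{ stale}}\big(p_k+\|s_k\|+\|s_{k+1}\|\big)<\infty.\tag{3.11}$$

The sum of $p_k$ over the fresh indices is at most $\Delta$, so $\sum_kp_k<\infty$. Finally, $\mathfrak F^{k+1}\ne F(x_{k+1})$ only if $k$ is stale for some objective. Summing (3.11) over the objectives completes the proof. □

Theorem 3.1 contains the theorem of [2]. Since $|\theta|=\chi^2/2$, condition (ii) is theirs with renamed constants. The inclusion $x_k\in\Omega_0$ does not use (i). If $\Omega_0$ is compact, all trial points therefore lie in a closed ball, and (i) holds with $\nu=0$. Part (d) then gives $\theta(x_k)\to0$ for every $\eta$, and (3.4) gives $N(\epsilon)\le Q+O(\log Q)$ for $\eta<1$.

The number $Q$ is the bound that Phase 1 gives for the monotone rule. For $\omega(t)=Lt^\nu$ with $\nu>0$, it has order $\epsilon^{-1-1/\nu}$. For $\nu=1$ we have $\mu=1$, so the remainder in (3.4) is $O(\tau(M+1))$ and does not depend on $\epsilon$. For $\nu<1$, its constant grows exponentially with $M$.

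By part (c), the monotone argument of [5] gives convergence of the iterates for one objective, with no Lipschitz condition on the gradient.

**Corollary 3.1.** *Assume (i)–(iii), $m=1$, $\eta<1$ and $M<\infty$. Let $\bar x$ be an accumulation point with the Kurdyka–Łojasiewicz property. That is, there are a ball $B$ centered at $\bar x$, a number $r>0$ and a continuous concave $\varphi:[0,r)\to[0,\infty)$, of class $C^1$ with $\varphi'>0$ on $(0,r)$, such that*

$$\varphi'\big(F(x)-F(\bar x)\big)\|\nabla F(x)\|\ge1\quad\text{whenever }x\in B,\ 0<F(x)-F(\bar x)<r.$$

*Then $\{x_k\}$ has finite length and converges to $\bar x$.*

*Proof.* By (3.9), $f_k\to R^*=F(\bar x)$. In view of (3.11) and Lemma 2.2, it suffices to sum $\|s_k\|$ over the large $k$ for which $x_k\in B$ and both $k-1$ and $k$ are fresh.

For such $k$, we have $f_k=R_k$ and $R_k-R_{k+1}\ge p_k$. If $R_k=R^*$, then $s_k=0$. Otherwise, concavity gives

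$$\varphi(R_k-R^*)-\varphi(R_{k+1}-R^*)\ge p_k/\chi_k\ge(\gamma c_1/c_2)\|s_k\|.$$

The left-hand sides are summable. □

The steepest descent direction satisfies (ii) with $c_1=c_2=1$. Thus the following method stops after $T(\epsilon)$ iterations.

**Algorithm 1.** Steepest descent with a forgetting factor

- **Step 0.** {Initialization} Fix $x_0$, $\epsilon$, $a$, $\gamma$, $\sigma$, $\eta$ and $M$. Set $k=0$.
- **Step 1.** {Stopping criterion} Compute $d_k=d(x_k)$. Stop if $\|d_k\|<\epsilon$.
- **Step 2.** {Line search} Backtrack from $a$ until (3.2) holds, obtaining $\alpha_k$.
- **Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ and return to Step 1.

## 4. Acceleration strategy

The implementation in [2] has two features that its theorem does not cover. It starts the backtracking from $\alpha_{k-1}\|d_{k-1}\|/\|d_k\|$, and its accelerated version multiplies the accepted step by a factor $\lambda_k$ computed as in Andrei [3]. We allow any initial steps $a_k>0$ with

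$$a_k\|d_k\|\ge\min\{a\|d_k\|,\ \alpha_{k-1}\|d_{k-1}\|\},\qquad k\ge1,\tag{4.1}$$

and we add one test for the accelerated point.

**Algorithm 2.** Safeguarded accelerated method with a forgetting factor

- **Step 0.** {Initialization} Fix $x_0$, $a$, $\gamma$, $\sigma$, $\eta$ and $M$. Set $k=0$.
- **Step 1.** Stop if $x_k$ is Pareto critical. Otherwise choose $d_k$ with $\max_i\nabla F_i(x_k)^Td_k<0$.
- **Step 2.** {Line search} Backtrack from a step $a_k$ satisfying (4.1) until (3.2) holds, obtaining $\alpha_k$.
- **Step 3.** {Acceleration} Choose any $\lambda_k>0$. Reset $\lambda_k=1$ unless
$$F(x_k+\lambda_k\alpha_kd_k)\preceq\mathfrak F^k+\gamma\max\{1,\lambda_k\}\,\alpha_k\,\mathrm{JF}(x_k)d_k.$$
- **Step 4.** Set $x_{k+1}=x_k+\lambda_k\alpha_kd_k$, increase $k$ and return to Step 1.

**Theorem 4.1.** *Let $F$ be continuously differentiable, $\eta<1$ and $M\le\infty$. Assume that $F_1\ge0$ on $\Omega_0$ or $F_1(x_0)<0$. Suppose that each noncritical point is the center of a ball $B$ such that, for some $c>0$,*

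$$\max_i\nabla F_i(x_k)^Td_k\le-c\|d_k\|\quad\text{and}\quad\|d_k\|\ge c\qquad\text{whenever }x_k\in B.\tag{4.2}$$

*Then every accumulation point of an infinite run of Algorithm 2 is Pareto critical.*

Condition (4.2) follows from (ii) and Lemma 2.1. The sign condition can always be arranged by subtracting a constant from $F_1$ before the run.

*Proof.* Let $\bar x$ be an accumulation point. Put $t_k=\alpha_k\|d_k\|$ and

$$p_k=-\gamma\max\{1,\lambda_k\}\,\alpha_k\nabla F_1(x_k)^Td_k.$$

Lemma 3.1 applies to $f_k=F_1(x_k)$, and $R_k$ decreases to a limit $R^*\ge F_1(\bar x)$. The sum of $p_k$ over the fresh indices is therefore finite.

If $F_1(x_0)<0$, then $R^*<0$ and there are finitely many stale indices. If $F_1\ge0$ on $\Omega_0$, every stale index satisfies $p_k\le R_k\le\tau(R_k-R_{k+1})$. In both cases, $\sum_kp_k<\infty$.

Suppose that $\bar x$ is not critical, and take $B$ and $c$ from (4.2). For $x_k\in B$,

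$$p_k\ge\gamma c\max\{t_k,\|x_{k+1}-x_k\|\}.$$

Lemma 2.2 gives $x_k\to\bar x$, and hence $t_k\to0$.

The gradients are uniformly continuous on bounded sets. By (4.2), there is thus $t_*>0$ such that (3.2) holds whenever $x_k\in B$ and $\alpha\|d_k\|\le t_*$. By (4.1), for all large $k$,

$$t_k\ge\min\{ac,\ t_{k-1},\ \sigma t_*\}.$$

This contradicts $t_k\to0$. □

With infinite memory, neither $\eta<1$ nor the sign condition can be omitted. Take $F(x)=x^2-1$, $x_0=1$, $a_k=\lambda_k=1$ and $\gamma\le3/4$. Let $d_0=-1/2$ and $d_k=-2x_k$ for $k\ge1$. Then (ii) holds, $R_k=0$ for every $\eta$, and the iterates alternate between the noncritical points $\pm1/2$. For $\eta=1$, the nonnegative objective $x^2$ gives the same run.

## 5. Worst-case examples

In place of numerical tests, we construct problems on which the steepest descent method attains the orders above. The use of Hermite interpolation for this purpose follows Cartis *et al.* [7].

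**Lemma 5.1.** *Let $\nu\in(0,1]$, $\rho=(1+\nu)/2$ and $\epsilon\le1$. Let the numbers $g_k\in(0,\epsilon]$ satisfy $g_j\le2g_k^\rho$ whenever $|j-k|=1$. Starting from any $f_0$, define $f_{k+1}=R_k-\gamma ag_k^2$, with $R_k$ as in (3.1).*

*For every $\bar k\ge0$, there is a coercive $f\in C^1(\mathbb R)$ whose derivative is $\nu$-Hölder with constant $71a^{-\nu}$, and such that*

$$\inf f\ge R_{\bar k}-36a\epsilon^{1+\nu}.\tag{5.1}$$

*Steepest descent with rule (iii), applied to $F=(f,\dots,f)$ from $x_0=0$, has $f(x_k)=f_k$ and $\chi_k=g_k$ for all $k\le\bar k$.*

*Proof.* Put $\ell_k=ag_k$ and $x_{k+1}=x_k+\ell_k$. On $[x_k,x_{k+1}]$ with $k<\bar k$, let $f$ be the cubic with end values $f_k,f_{k+1}$ and end slopes $-g_k,-g_{k+1}$. On $[x_{\bar k},x_{\bar k+1}]$, let $f'$ increase linearly from $-g_{\bar k}$ to $g_{\bar k}$. Extend $f'$ by constants outside $[x_0,x_{\bar k+1}]$.

Then $f$ is coercive. For $k<\bar k$, the first trial point is $x_{k+1}$, and it satisfies (3.2) with equality.

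We have $R_0=f_0$ and, for $k\ge1$,

$$0\le R_k-f_k\le R_{k-1}-f_k=\gamma ag_{k-1}^2\le4ag_k^{1+\nu}.$$

Hence the secant slope $S=(f_{k+1}-f_k)/\ell_k$ satisfies $|S|\le4g_k^\nu$. The second derivative of the cubic is affine, with end values

$$\frac{6S+4g_k+2g_{k+1}}{\ell_k}\qquad\text{and}\qquad-\frac{6S+2g_k+4g_{k+1}}{\ell_k}.$$

Since $g_k\le g_k^\nu$ and $g_{k+1}\le2g_k^\nu$, we get $|f''|\le34g_k^\nu/\ell_k$. This bound also holds on the last segment. So $f'$ is $\nu$-Hölder with constant $34a^{-\nu}$ on each segment.

For two nodes $x_j<x_l$,

$$|f'(x_j)-f'(x_l)|\le g_j^\nu+2g_{l-1}^\nu\le3a^{-\nu}|x_l-x_j|^\nu.$$

Splitting an arbitrary interval at its first and last nodes gives the constant $(34+3+34)a^{-\nu}$.

Finally, $|f'|\le35g_k^\nu$ on the $k$th segment, and $f_k\ge R_{\bar k}-a\epsilon^2$ for $k\le\bar k$. This gives (5.1). □

**Theorem 5.1.** *Let $aL\ge71$, $\epsilon\le1$ and $Q_0=\Delta/(a\epsilon^2)$. Assume $Q_0\ge72\tau$ if $\eta<1$, and $Q_0\ge72$ if $\eta=1$. Consider steepest descent with rule (iii) on all problems with $L$-Lipschitz gradients and $F_1(x_0)-\inf F_1\le\Delta$.*

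*The suprema of $T(\epsilon)$ and $N(\epsilon)$ are given by Table 1, up to positive factors that depend only on $\gamma$, $\sigma$ and $aL$. Here $A=1+aL/\gamma$.*

**Table 1.** Worst-case orders.

| Setting | $T(\epsilon)$ | $N(\epsilon)$ |
|---|---|---|
| $\eta=1$, $M<\infty$ | $(M+1)Q_0$ | between $2^{M/2}Q_0$ and $(M+1)A^MQ_0$ |
| $\eta<1$, $M<\infty$ | $Q_0+M+\tau\log(M+1)$ | $Q_0+\tau M$ |
| $\eta<1$, $M\le\infty$, $F_1\ge0$ | $Q_0+\tau\log\min\{M+1,\tau\}$ | $Q_0+\tau\min\{M,\log\tau\}$ |

*Proof.* For $\omega(t)=Lt$, the numbers $Q$ and $Q_0$ are comparable. The upper bounds follow from Theorem 3.1, taking the better of (a) and (b) in the last row.

For the lower bounds, put $U=a\epsilon^2$ and apply Lemma 5.1 with $\nu=1$ to two patterns. The *flat* pattern is $g_k=\epsilon$. The *wave* pattern, for an integer $J\ge1$ with $P=4J\le M+1$, is

$$g_k=2^{-w(k)}\epsilon,\qquad w(k)=\max\{J-\mathrm{dist}(k,P\mathbb Z),0\}.$$

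At least half of the indices in each of its periods have $g_k=\epsilon$.

Suppose that a pattern has period $P\le M+1$, and put $y_j=R_{jP}$ and $q=\gamma ag_0^2$. The value $f_{jP+1}=y_j-q$ is still stored at iteration $(j+1)P$. Therefore

$$y_{j+1}\ge\phi_{P-1}(y_j-q).\tag{5.2}$$

**Phase 1.** *The terms $Q_0$ and $M$.*

Take the flat pattern, $f_0=\Delta$ and $\bar k=\lfloor Q_0-36\rfloor$. Since $R_{k+1}\ge R_k-U$, (5.1) gives $f\ge0$. Thus $T(\epsilon)\ge Q_0/2$ is attained in every row.

For finite $M$, take the flat pattern, $f_0=0$ and $\bar k=M$. Then $R_{\bar k}=0$ and $\inf f\ge-36U\ge-\Delta$. Thus $T(\epsilon)\ge M+1$ is attained in the second row.

**Phase 2.** *The terms involving $\tau$.*

Let $\eta<1$, $f_0=y_0=36\tau U$ and $y_*=2\tau q/\min\{P,\tau\}$. Since $\eta\le e^{-1/\tau}$, we have $1-\eta^P\ge\min\{P,\tau\}/(2\tau)$. So (5.2) gives $y_{j+1}\ge\eta^{2P}y_j$ whenever $y_j\ge y_*$.

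Let $Z\ge1$ satisfy $y_0/Z\ge y_*$ and $\log Z\le P$, and put

$$\bar k=P\Big\lfloor\frac{\log Z}{2P\log(1/\eta)}\Big\rfloor.$$

By induction, and because $1/\log(1/\eta)\ge\tau-1$,

$$R_{\bar k}\ge y_0/Z,\qquad\bar k\ge\frac\tau2\log Z-2P.\tag{5.3}$$

By (5.1), $f_0-\inf f\le72\tau U\le\Delta$. Moreover, $f\ge0$ if $Z\le\tau$.

For $T(\epsilon)$, take the flat pattern and $Z=P=\lfloor\min\{M+1,\tau\}\rfloor$. Then $f\ge0$ and

$$T(\epsilon)\ge\frac\tau2\log P-2\tau.$$

The term $2\tau$ and the rounding of $P$ are absorbed by the lower bound $Q_0/2\ge36\tau$. This settles the third row. It also settles the second, because $\tau\log(M+1)\le\tau\log\min\{M+1,\tau\}+M+1$.

For $N(\epsilon)$, take the wave pattern and $Z=4^J$. This is admissible since $q\le4^{-J}U$. Then

$$N(\epsilon)\ge\bar k/2\ge\tau J/3-4J.$$

In the second row, choose $J=\lfloor(M+1)/4\rfloor$. In the third, choose $J=\lfloor\min\{(M+1)/4,\log_4\tau\}\rfloor$, so that $f\ge0$. The term $4J$ is at most $M+1$ in the first case and at most $4\tau$ in the second. It is therefore absorbed by Phase 1, as are the rounding of $J$ and the case $J=0$.

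**Phase 3.** *The first row.*

For $\eta=1$ and $f_0=\Delta$, (5.2) gives $y_j\ge\Delta-jq$. By (5.1), the function remains nonnegative if we run $\lfloor\Delta/(2q)\rfloor$ periods.

The flat pattern with $P=M+1$ gives $T(\epsilon)\ge(M+1)\lfloor Q_0/2\rfloor$. For $M\ge3$, the wave pattern with $J=\lfloor(M+1)/4\rfloor$ gives $N(\epsilon)\ge\lfloor4^JQ_0/2\rfloor$, and $4^J\ge2^{M/2-1}$. For $M\le2$, use $N(\epsilon)\ge T(\epsilon)$. □

For Hölder gradients, forgetting changes even the exponent of $1/\epsilon$.

**Proposition 5.1.** *Let $\eta=1$, $3\le M<\infty$, $0<\nu<1$, $\epsilon\le1$ and $72a\epsilon^{1+\nu}\le\Delta$. There is a nonnegative coercive objective, with initial value $\Delta$ and a $\nu$-Hölder gradient of constant $71a^{-\nu}$, on which steepest descent with rule (iii) has*

$$N(\epsilon)\ge\Big\lfloor\frac{\Delta}{2a\,\epsilon^{\kappa}}\Big\rfloor,\qquad\kappa=2\Big(\frac2{1+\nu}\Big)^{\lfloor(M+1)/4\rfloor}.$$

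*Proof.* Let $J=\lfloor(M+1)/4\rfloor$, and take $g_k=\epsilon^{\rho^{-w(k)}}$ with $w$ as above. Neighboring values of $w$ differ by at most one, so Lemma 5.1 applies. Here $q\le a\epsilon^\kappa$. Start from $f_0=\Delta$ and run $\lfloor\Delta/(2q)\rfloor$ periods. By (5.2) and (5.1), $f\ge0$. Each period contains an index with $g_k=\epsilon$. □

On the same class of problems, (3.4) gives $N(\epsilon)=O(\epsilon^{-1-1/\nu})$ for every $\eta<1$ and every finite $M$.

## 6. Conclusions

Under the hypotheses of [2] and $\eta<1$, the number of iterates that are not $\epsilon$-critical is at most the monotone bound plus a logarithmic term. For steepest descent with Lipschitz gradients, in the parameter range of Theorem 5.1, the exact order is $Q_0+M/(1-\eta)$. The max-type rule instead pays a factor exponential in $M$. A sign condition on one objective permits infinite memory. It also yields criticality of accumulation points for variable initial steps and a safeguarded acceleration, without compactness.

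The counting bounds are proved for a fixed initial step, and their sharpness only in the Lipschitz case. Sharp Hölder estimates, counting bounds under (4.1), and general ordering cones are left for future work.
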